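# Transforming Sample Correlations to Independent Normals: A Cube-Root Lower Bound for $n\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The off-diagonal elements of the logarithm of a sample correlation matrix behave much like independent normal variables. We ask how far any transformation can go in this direction. Consider $T$ Gaussian observations on a fixed number, $n\ge4$, of variables. We show that for every one-to-one measurable transformation into $\mathbb R^{n(n-1)/2}$, the best approximation by independent normals has worst-case total variation error at least of order $T^{-1/3}$. The usual rate, $T^{-1/2}$, is therefore unattainable. The error can nevertheless vanish. We construct an unrestricted, order-invariant, continuously differentiable parametrization whose sample elements are asymptotically independent at every non-singular correlation matrix. For $n\ge4$, no parametrization with this last property has a Jacobian that is locally Hölder continuous with exponent above $1/2$.

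*Keywords:* Correlation Matrix, Fisher Transformation, Parameter Orthogonality, Lower Bound.

*JEL Classification:* C10; C13; C58

## 1 Introduction

We derive a limit on how well the Fisher transformation can be generalized to correlation matrices. Archakov and Hansen (2021) showed that $\gamma(C)=\mathrm{vecl}(\log C)$ maps the non-singular $n\times n$ correlation matrices one-to-one onto $\mathbb R^d$, where $d=n(n-1)/2$. They also observed that the elements of $\gamma(\hat C)$, for a sample correlation matrix $\hat C$, are nearly Gaussian and only weakly correlated. It is natural to look for a transformation that removes the remaining dependence.

Our main result is that, under Gaussian sampling with $n\ge4$, this cannot be done at the usual rate. Every one-to-one transformation into $\mathbb R^d$ has worst-case distance at least $cT^{-1/3}$ from independent normals for large $T$. The transformation need only be measurable, and it may depend on $T$. In the other direction, we show that a uniformly small perturbation of $\gamma$ makes all asymptotic correlations exactly zero, while retaining the unrestricted range and the invariance to reordering. For $n\ge4$ the perturbation is necessarily rough.

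The near orthogonality of $\gamma$ is studied in Archakov and Hansen (2026a), and a related parametrization is proposed in Hansen and Tong (2026). The closest optimality result is in Archakov and Hansen (2026b). They show that, for $n\ge3$, $\gamma$ is the only member of the Box–Cox family whose asymptotic covariance is the identity to first order at $C=I$. Our bound covers all one-to-one transformations. The inverse of the asymptotic covariance of $\hat C$ is proportional to the quotient-affine metric of David and Gu (2019), see Kuketayev (2026). This metric is curved (Thanwerdas and Pennec, 2021), which rules out a smooth parametrization with *constant* covariance. We only ask for a *diagonal* covariance, which is parameter orthogonality in the sense of Cox and Reid (1987).

Smooth orthogonal coordinates exist locally in dimension three (DeTurck and Yang, 1984). In higher dimensions they require certain curvature components to vanish, see Gauduchon and Moroianu (2020), whose strategy we follow in Proposition 1. That condition involves derivatives that a general transformation does not have, and our task is to make it quantitative. For this we borrow the commutator estimate of Constantin, E and Titi (1994), in the way it is used for isometric embeddings by Conti, De Lellis and Székelyhidi (2012). Our construction uses the convex integration method of Nash (1954), Kuiper (1955) and Gromov (1986), with an induction over symmetry types in the spirit of Bierstone (1974). We claim no novelty for the local corrugation step. The point of the construction is that the result is global and respects all the sign and order symmetries.

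Section 2 formulates the problem, Section 3 has the main results, and Section 4 has auxiliary results. Section 5 concludes, and the proofs are in the Appendix.

## 2 Motivation

Consider the $3\times3$ matrix with $C_{ij}=0.9^{|i-j|}$. According to Table 1 in Archakov and Hansen (2021), the largest asymptotic correlation is $0.698$ among the element-wise Fisher transforms and $0.114$ among the elements of $\gamma(\hat C)$. The improvement is large. Still, the error from treating the elements as independent does not vanish as $T\to\infty$.

An ideal transformation, $\theta$, would lose no information and would make $\theta(\hat C)$ a vector of independent normals for every $C$. We let the means and variances of these normals depend on $C$ and $T$ in any way, so variance stabilization is not required. The two remaining requirements are both needed. If information may be discarded, one can extract noise from remote digits of $\hat C$. If the marginals are arbitrary, one can encode $\hat C$ in a single element and set the others to zero.

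For $n\le3$ the ideal is attained locally with the familiar error $O(T^{-1/2})$, see Section 4.1. This changes at $n=4$.

## 3 Theoretical Framework and Main Results

Let $\mathcal C_n$ be the set of non-singular correlation matrices. We identify it with an open subset of $\mathbb R^d$ through $x=\mathrm{vecl}\,C$, the vector of below-diagonal elements. Let $\hat C$ be computed from $T>n$ i.i.d. Gaussian vectors, with $n$ fixed. The asymptotic covariance matrix of $\mathrm{vecl}\,\hat C$, denoted $\Omega(x)$, is the covariance matrix of
$$X_iX_j-\tfrac12C_{ij}(X_i^2+X_j^2),\qquad i>j,\qquad X\sim N(0,C).\tag{1}$$
It is positive definite and polynomial in $x$.

For a $C^1$ map $f$ into $\mathbb R^d$ with non-vanishing gradients, $\nabla f_a$, let $\Sigma_f=Df\,\Omega\,Df'$. Let $R_f$ be the corresponding correlation matrix, and set
$$e_f(x)=\max_{a\ne b}\big|[R_f(x)]_{ab}\big|.$$
We call $f$ *orthogonal* if $e_f\equiv0$.

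**Definition 1.** Let $\mathcal N$ be the set of normal laws on $\mathbb R^d$ with non-singular diagonal covariance. For $\mathcal B\subset\mathcal C_n$, the best attainable error is
$$\mathcal E_T(\mathcal B)=\inf_\theta\ \sup_{C\in\mathcal B}\ \inf_{Q\in\mathcal N}\ \mathrm{TV}\big(\mathrm{law}_C\,\theta(\hat C),\,Q\big),$$
where $\theta$ ranges over all one-to-one Borel maps from $\mathcal C_n$ into $\mathbb R^d$.

We regard $\Omega^{-1}$ as a Riemannian metric with curvature tensor $\mathrm{Rm}$.

**Definition 2.** The point $x$ is *obstructed* if
$$\mu(x)=\min_{v_1,\dots,v_d}\ \max_{i,j,k,l\text{ distinct}}\big|\mathrm{Rm}_x(v_i,v_j,v_k,v_l)\big|>0,$$
where the minimum is over the bases that are orthonormal for $\Omega(x)^{-1}$.

### 3.1 Main Theoretical Results

**Theorem 1.** *Let $n\ge4$. There is a $c>0$ such that $\mathcal E_T(\mathcal C_n)\ge cT^{-1/3}$ for all sufficiently large $T$. The same holds for $\mathcal E_T(\mathcal B)$, with $c$ depending on $\mathcal B$, for every closed ball $\mathcal B\subset\mathcal C_n$ centered at an obstructed point.*

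The first claim follows from the second, because obstructed points exist.

**Proposition 1.** *(i) For each $n\ge4$ there is a $\rho_n<1$ such that every equicorrelation matrix with correlation in $(\rho_n,1)$ is obstructed. (ii) For $n\ge7$ the identity matrix is obstructed.*

So, with seven or more variables, the bound applies even if $C$ is known to lie in a small fixed neighborhood of $I$.

Theorem 1 stems from a trade-off between dependence and nonlinearity. We measure the latter on a ball $\mathcal B$ by
$$\omega_f(\ell)=\sup\left\{\frac{|\nabla f_a(y)-\nabla f_a(x)|}{|\nabla f_a(x)|}:\ x,y\in\mathcal B,\ |x-y|\le\ell,\ 1\le a\le d\right\}.$$
Dividing a segment into $k$ equal parts shows that
$$1+\omega_f(k\ell)\le(1+\omega_f(\ell))^k.\tag{2}$$

**Theorem 2.** *Let $\mathcal B\subset\mathcal C_n$ be a closed ball centered at an obstructed point. There are $c_0,\ell_0>0$ such that every $C^1$ map $f:\mathcal B\to\mathbb R^d$ with non-vanishing gradients satisfies*
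$$\sup_{\mathcal B}e_f+\omega_f(\ell)^2\ge c_0\ell\qquad\text{for all }0<\ell\le\ell_0.$$

Letting $\ell\to0$, or taking $\ell=c_0/(2M^2)$, gives the following.

**Corollary 1.** *In the setting of Theorem 2: (i) If $f$ is orthogonal, then $Df$ is not Hölder continuous on $\mathcal B$ with any exponent above $1/2$. (ii) If $\omega_f(\ell)\le M\ell$ for all $\ell$, where $M^2\ge c_0/(2\ell_0)$, then $\sup_{\mathcal B}e_f\ge c_0^2/(4M^2)$.*

Part (ii) explains the exponent in Theorem 1. Second derivatives of size $M$ leave correlations of at least order $M^{-2}$, and they distort the normal shape by about $MT^{-1/2}$. The two errors balance at $T^{-1/3}$. In the proof we assume no regularity of $\theta$. Instead we use the fact that a one-to-one map preserves likelihood ratios. This forces the means of the approximating normals to be nearly affine in $C$ over distances of order $T^{-1/2}$, and Theorem 2 is applied to an interpolation of these means.

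### 3.2 An Orthogonal Parametrization that is Invariant to Reordering

Corollary 1 might suggest that the error is bounded away from zero, but this is not so. A signed permutation matrix, $P$, reorders the variables and changes their signs. It induces a $d\times d$ signed permutation matrix, $\tilde P$, through $\mathrm{vecl}(PCP')=\tilde P\,\mathrm{vecl}\,C$.

**Theorem 3.** *For every $n\ge3$ and $\eta>0$ there is a $C^1$ diffeomorphism $\theta$ from $\mathcal C_n$ onto $\mathbb R^d$ such that, for all $C\in\mathcal C_n$:*

*(i) $\Sigma_\theta(C)$ is diagonal;*

*(ii) $\theta(PCP')=\tilde P\,\theta(C)$ for every signed permutation matrix $P$;*

*(iii) $|\theta(C)-\gamma(C)|\le\eta$.*

The delta method only requires one derivative, so the elements of $\theta(\hat C)$ are asymptotically independent. The map is obtained by adding small, rapid oscillations to $\gamma$, each of which cancels part of one correlation. Matrices that are fixed by a symmetry, such as equicorrelation matrices, require a separate correction.

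## 4 Auxiliary Results and Properties

### 4.1 Upper Bounds

**Corollary 2.** *(i) For every $n$ and every compact $\mathcal B\subset\mathcal C_n$, we have $\mathcal E_T(\mathcal B)\to0$. (ii) For $n\le3$, every point of $\mathcal C_n$ is the center of a ball with $\mathcal E_T(\mathcal B)=O(T^{-1/2})$.*

Thus the bound for balls in Theorem 1 cannot be replaced by a constant, and it has no counterpart on small balls when $n\le3$.

### 4.2 Block Structures

The map in Theorem 3 is one-to-one and satisfies (ii). Hence $PCP'=C$ if and only if $\tilde P\theta(C)=\theta(C)$. Applying this to permutations within groups of variables shows that $C$ is a block correlation matrix if and only if $\theta(C)$ has the same block pattern. Applying it to a sign change of one group shows that this group is uncorrelated with the other variables if and only if the corresponding elements of $\theta(C)$ are zero. These properties of $\gamma$ are therefore retained.

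### 4.3 Elliptical Distributions

For elliptical data with finite fourth moments, $\Omega$ is multiplied by a scalar (Browne and Shapiro, 1986). This leaves $R_f$ unchanged, so Theorems 2 and 3 continue to hold.

## 5 Concluding Remarks

Under Gaussian sampling, the asymptotic correlations of the logarithmic parametrization can be removed without giving up its range or its symmetries. For $n\ge4$ the price is a rough Jacobian and slow convergence: no one-to-one transformation reaches independent normals uniformly at a rate faster than $T^{-1/3}$.

We have not shown that the exponents $1/3$ and $1/2$ are sharp, and our constants are not explicit. Theorem 3 gives no rate and is not intended as a practical replacement for $\gamma$. We also leave open whether a smooth global orthogonal parametrization exists for $n=3$.

## Appendix of Proofs

### Obstructed Points: Proposition 1

We use the following fact (Skovgaard, 1984). The Fisher metric, $\frac12\mathrm{tr}[(S^{-1}dS)^2]$, on positive definite matrices is homogeneous. At $S=I$ its curvature tensor is a non-zero multiple of $\langle[Z_1,Z_2],[Z_3,Z_4]\rangle$, where $\langle A,B\rangle=\frac12\mathrm{tr}(AB')$ and $[A,B]=AB-BA$.

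Call an orthonormal basis, $Z_1,\dots,Z_d$, of a space of symmetric matrices *good* if this expression vanishes for any four distinct elements. For a good basis and $A=[Z_a,Z_b]$, the skew form
$$\beta_A(Z,W)=\langle A,[Z,W]\rangle=-\langle[A,Z],W\rangle$$
has a matrix that vanishes outside rows and columns $a$ and $b$. Its rank is therefore at most four.

**Lemma A.1.** *For $m\ge3$, the symmetric $m\times m$ matrices have no good basis.*

*Proof.* Let $A\neq0$ be skew with eigenvalues $\mathrm i\nu_1,\dots,\mathrm i\nu_m$. The map $Z\mapsto[A,Z]$ has eigenvalues $\mathrm i(\nu_p+\nu_q)$, $p\le q$, so the rank of $\beta_A$ is twice the number of positive sums. This number is $m-1$ if exactly one $\nu_p$ is positive, and at least three otherwise. For $m\ge4$ the rank is thus at least six. All elements of a good basis would then commute, which is impossible.

Let $m=3$. For $\|A\|=1$ the eigenvalues of $\beta_A$ are $\pm2\mathrm i,\pm\mathrm i,0,0$, so the squares of its entries sum to 10. Summing over an orthonormal basis of the skew matrices gives
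$$\textstyle\sum_{a,b}\|[Z_a,Z_b]\|^2=30.\tag{A.1}$$
Suppose the basis is good and $[Z_a,Z_b]=\kappa A$, with $\kappa>0$ and $\|A\|=1$. Listing $Z_a,Z_b$ first, the matrix of $\beta_A$ is
$$\begin{pmatrix}\kappa J&B\\-B'&0\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B\in\mathbb R^{2\times4}.$$
Hence $\kappa^2+\mathrm{tr}\,BB'=5$. The principal $4\times4$ minors sum to 4 by the eigenvalues, and to $\det BB'$ by the Cauchy–Binet formula. So $\mathrm{tr}\,BB'\ge4$ and $\kappa\le1$.

Moreover, $B$ has rank two, so null vectors of $\beta_A$ are orthogonal to $Z_a$ and $Z_b$. Since $I$ is a null vector, $Z_a$ and $Z_b$ have zero trace. Some basis element has non-zero trace, and it must therefore commute with all the others. At most 20 terms in (A.1) are then non-zero, and each is at most one. This is a contradiction. $\square$

**Proof of Proposition 1.** (i) Let $m=n-1$ and $t>0$. As coordinates on $\mathcal C_n$ we use the covariance matrix, $S$, of $Y_i=(X_i-X_n)/\sqrt t$, $i\le m$. Set $Y_n=0$. Then $D_{ij}=\mathrm{var}(Y_i-Y_j)=2(1-C_{ij})/t$ defines an invertible linear function of $S$ that does not depend on $t$. The equicorrelation matrix with correlation $1-t$ corresponds to $S=I+\iota\iota'$, where $\iota$ is the vector of ones.

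By (1), the influence function for $D_{ij}$ is
$$(Y_i-Y_j)^2-\tfrac12D_{ij}(X_i^2+X_j^2).$$
Here $X_i=X_n+\sqrt t\,Y_i$ and $\mathrm{cov}(Y_i,X_n)=-\sqrt t\,S_{ii}/2$. The asymptotic covariance is therefore polynomial in $(S,\sqrt t)$. At $t=0$ it is the covariance of the influence function $YY'-X_n^2S$ for $S$, with $Y$ and $X_n$ independent. For symmetric $W$,
$$\mathrm{var}\,\mathrm{tr}[W(YY'-X_n^2S)]=2\,\mathrm{tr}[(WS)^2]+2(\mathrm{tr}\,WS)^2.$$
The inverse of this form is the metric
$$\tfrac12\mathrm{tr}[(S^{-1}dS)^2]-\tfrac1{2n}(\mathrm{tr}\,S^{-1}dS)^2=\tfrac12\mathrm{tr}[(S_0^{-1}dS_0)^2]+\tfrac m{2n}\,ds^2,$$
where $S=e^sS_0$ and $\det S_0=1$. After rescaling $s$, this is the Fisher metric, for which $\mu>0$ by Lemma A.1. Since $\mu$ is continuous in the metric and its first two derivatives, $\mu>0$ at $I+\iota\iota'$ for all small $t$.

(ii) By the delta method, the map from covariance matrices to correlation matrices is a Riemannian submersion from the Fisher metric to $\Omega^{-1}$. Its horizontal space is the common kernel of the one-forms $(S^{-1}dS)_{ii}$. At $S=I$ their exterior derivatives are $-[Z,W]_{ii}=0$, so brackets of horizontal fields have no vertical part there. By O'Neill (1966), the sectional curvatures of the base and of the total space differ by $3/4$ of the squared norm of this vertical part. Hence $\mathrm{Rm}_I$ is the Fisher curvature tensor restricted to symmetric matrices with zero diagonal.

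These matrices do not all commute, so it suffices to show that $\beta_A$ has rank above four on them for every skew $A\ne0$. Suppose $A_{12}\neq0$, after reordering. Let $A_0$ and $A_1$ be the diagonal blocks of $A$ of sizes $2$ and $n-2$. On the span of $e_pe_k'+e_ke_p'$, $p\le2<k$, the matrix of $\beta_A$ is $A_0\otimes I+I\otimes A_1$. Its eigenvalues are $\mathrm i(\nu\pm A_{12})$, where $\mathrm i\nu$ runs over the eigenvalues of $A_1$. At most half of the $\nu$ can equal a given non-zero number. So the rank is at least $2\lceil(n-2)/2\rceil\ge6$. $\square$

### The Trade-Off: Theorem 2

The next lemma assumes no bound on second derivatives. The terms of order $\lambda$ cancel because of the normalization in the denominator.

**Lemma A.2.** *Let $G$ be a smooth metric on a ball of radius $r$ in $\mathbb R^d$. Suppose that $G$ and $G^{-1}$ are $O(1)$, that $\partial G=O(1/r)$, and that, for some $\lambda\le1$,*
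$$G_{pq}=O(\lambda^2),\qquad\partial G_{pq}=O(\lambda/r)\qquad(p\ne q).$$
*Let $\psi$ be a fixed smooth probability density with compact support in the open unit ball, rescaled to the given ball. Then, for distinct $i,j,k,l$,*
$$\int\psi\,\frac{\mathrm{Rm}_{ijkl}}{\sqrt{G_{ii}G_{jj}G_{kk}G_{ll}}}\,dy=O(\lambda^2/r^2).$$

*Proof.* By scaling we may take $r=1$. Put $u_p=\frac12\log G_{pp}$ and $u=u_i+u_j+u_k+u_l$. Write $F_1\equiv F_2$ if $\int\psi e^{-u}(F_1-F_2)\,dy=O(\lambda^2)$. For any off-diagonal entry $g$ of $G$ and any smooth $v$ with $\partial v=O(1)$, we have
$$\partial_p\partial_qg\equiv\partial_pu\,\partial_qg,\qquad\partial_pv\,\partial_qg\equiv\partial_qv\,\partial_pg.\tag{A.2}$$
For the first relation, two integrations by parts turn the weighted difference into $\int g\,\partial_q(e^{-u}\partial_p\psi)\,dy$. For the second, the difference is $\partial_q(g\,\partial_pv)-\partial_p(g\,\partial_qv)$, and one integration by parts suffices.

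With $\Gamma_{pq,m}=\frac12(\partial_pG_{qm}+\partial_qG_{pm}-\partial_mG_{pq})$, the curvature is
$$\begin{aligned}\mathrm{Rm}_{ijkl}={}&\tfrac12(\partial_j\partial_kG_{il}+\partial_i\partial_lG_{jk}-\partial_i\partial_kG_{jl}-\partial_j\partial_lG_{ik})\\&+\textstyle\sum_{m,m'}G^{mm'}(\Gamma_{jk,m}\Gamma_{il,m'}-\Gamma_{jl,m}\Gamma_{ik,m'}).\end{aligned}$$
Define
$$L(v)=\tfrac12(\partial_jv\,\partial_kG_{il}+\partial_iv\,\partial_lG_{jk}-\partial_iv\,\partial_kG_{jl}-\partial_jv\,\partial_lG_{ik}).$$
By (A.2), the first line of the curvature is $\equiv L(u)$.

In the second line, $G^{mm'}=1_{\{m=m'\}}/G_{mm}+O(\lambda^2)$, and a symbol with three distinct indices is $O(\lambda)$. So only the terms with $m=m'\in\{i,j,k,l\}$ matter. Since $\Gamma_{il,i}=G_{ii}\partial_lu_i$, the term with $m=i$ is
$$\tfrac12\partial_lu_i(\partial_jG_{ik}+\partial_kG_{ij}-\partial_iG_{jk})-\tfrac12\partial_ku_i(\partial_jG_{il}+\partial_lG_{ij}-\partial_iG_{jl})\equiv-L(u_i),$$
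by the second relation in (A.2). The index permutations $(ij)(kl)$, $(ik)(jl)$ and $(il)(jk)$ preserve the second line, and they preserve $L$ up to $\equiv$. The other three terms are therefore $\equiv-L(u_j)$, $-L(u_k)$ and $-L(u_l)$. The four terms sum to $-L(u)$, so $\mathrm{Rm}_{ijkl}\equiv0$. $\square$

**Proof of Theorem 2.** Let $x_0$ be the center of $\mathcal B$. Implied constants depend only on $\mathcal B$. We choose $\kappa\in(0,1)$ small, then $c_0$ small, and then $\ell_0$ small. Suppose the inequality fails for some $f$ and $\ell\le\ell_0$, and set
$$\lambda=\sqrt{c_0\ell},\qquad r=\kappa\ell/\lambda.$$
Then $e_f\le\lambda^2$ and $\omega_f(\ell)\le\lambda$. The quantities $\lambda$, $r$, $\ell/\lambda$ and $\ell/r$ all tend to zero with $\ell_0$.

Rescale each $f_a$ so that $\Sigma_f(x_0)$ has unit diagonal, which changes neither $e_f$ nor $\omega_f$. Then $F=Df(x_0)$ satisfies $F\Omega(x_0)F'=I+O(\lambda^2)$, so $F$ and $F^{-1}$ are $O(1)$. By (2), $Df(x)=F+O(\kappa)$ for $|x-x_0|\le r$. Hence $f$ is one-to-one on this ball, and its inverse, $\xi$, is defined on the ball of radius $2br$ around $f(x_0)$, where $b>0$ depends only on $\mathcal B$. There $D\xi=F^{-1}+O(\kappa)$, and the pair $J=(\xi,D\xi)$ varies by $O(\lambda)$ over distances up to $\ell$.

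Define $Q(x,A)=A'\Omega(x)^{-1}A$. Then $Q(J)=\Sigma_f^{-1}\circ\xi$ has off-diagonal entries $O(\lambda^2)$. Let a subscript $\ell$ denote convolution with a smooth mollifier, $\varphi_\ell$, of radius $\ell$. On the ball of radius $br$, put $G=Q(J_\ell)$. This is the pull-back of $\Omega^{-1}$ by $\xi_\ell$, which is a smooth local diffeomorphism because $D\xi_\ell=F^{-1}+O(\kappa)$. Since $\partial J_\ell=O(\lambda/\ell)$ and $\lambda/\ell=\kappa/r$, we have $\partial G=O(1/r)$.

For $|z-y|\le\ell$, Taylor's formula gives
$$Q(J(z))=G(y)+DQ(J_\ell(y))[J(z)-J_\ell(y)]+O(\lambda^2).$$
Integrating against $\varphi_\ell(y-z)$ and against $\partial\varphi_\ell(y-z)$ yields
$$[Q(J)]_\ell=G+O(\lambda^2),\qquad\partial[Q(J)]_\ell=\partial G+O(\lambda^2/\ell).$$
So, for $p\ne q$, we have $G_{pq}=O(\lambda^2)$ and $\partial G_{pq}=O(\lambda^2/\ell)=O(\lambda/r)$. By Lemma A.2, each normalized curvature component with distinct indices has $\psi$-average $O(\lambda^2/r^2)=O(c_0^2/\kappa^2)$.

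That component equals $\mathrm{Rm}_{\xi_\ell(y)}$ evaluated on four columns of $D\xi_\ell(y)$, scaled to unit length. For all $y$, the scaled columns are within $O(\kappa+r+\lambda^2)$ of a single orthonormal basis at $x_0$. Choosing $i,j,k,l$ to attain the maximum in Definition 2 for this basis gives
$$\mu(x_0)=O(\kappa+c_0^2/\kappa^2+r+\lambda^2).$$
Our choice of constants makes the right side smaller than $\mu(x_0)$, which is a contradiction. $\square$

### The Lower Bound: Theorem 1

We first record a standard local limit result.

**Lemma A.3.** *Let $\mathcal B\subset\mathcal C_n$ be compact, and let the Borel map $f$ be a $C^1$ diffeomorphism on a neighborhood of $\mathcal B$. Uniformly in $C\in\mathcal B$, the total variation distance from $\sqrt T(f(\hat C)-f(C))$ to $N(0,\Sigma_f(C))$ is $o(1)$. It is $O(T^{-1/2})$ if $f$ is smooth on that neighborhood.*

*Proof.* Take unit variances. The sample covariance matrix is $C^{1/2}WC^{1/2}$, where $W$ is a Wishart matrix with mean $I$. By Stirling's and Taylor's formulas, the log-ratio of the density of $\sqrt T(W-I)$ to its Gaussian limit is $O(T^{-1/2}(1+|z|^3))$ for $|z|\le\log T$. The Gaussian mass outside this set is $o(T^{-1})$, so the distance to the limit is $O(T^{-1/2})$.

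For a smooth diffeomorphism $g$, the map $z\mapsto\sqrt T[g(x+z/\sqrt T)-g(x)]$ differs from $Dg(x)z$ by $O(T^{-1/2}|z|^2)$, and its Jacobian differs from $Dg(x)$ by $O(T^{-1/2}|z|)$. By the change of variables formula, it preserves the density estimate. If $g$ is only $C^1$, both differences are $o(1)$ on bounded sets, which gives distance $o(1)$. Apply this to the map from a covariance matrix to its variances and correlations, discard the variances, and then apply it to $f$. $\square$

Let $\mathcal B$ be a ball as in Theorem 1, and let $\mathcal B'$ be the concentric ball with half the radius. Put $\ell=T^{-1/2}$ and $\Lambda=cT^{-1/3}$, and suppose that $\mathcal E_T(\mathcal B)<\Lambda$. Then there is a one-to-one $\theta$ such that, for each $x\in\mathcal B$, the law of $\theta(\hat C)$ is within $\Lambda$ of independent normals with means $m_a(x)$ and standard deviations $\sigma_a(x)$. Implied constants below depend only on $\mathcal B$, and not on $c$. We take $T$ large, so that in particular $\ell\le\Lambda$.

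**Lemma A.4.** *For each $x\in\mathcal B'$ there is a matrix $E$, with $E\,\Omega(x)E'=I+O(\Lambda)$, such that for $|u|_\infty\le3$,*
$$m_a(x+\ell u)=m_a(x)+\sigma_a(x)\big[(Eu)_a+O(\Lambda)\big].$$

*Proof.* Fix $x$ and write $\Omega=\Omega(x)$. Let $Z=\sqrt T(\mathrm{vecl}\,\hat C-x)$, and let $\Theta(Z)$ have elements $(\theta_a(\hat C)-m_a(x))/\sigma_a(x)$. Under the parameter $x+\ell u$, the law of $Z$ is within $O(\Lambda)$ of $N(u,\Omega)$, by Lemma A.3. Denote this normal density by $p_u$. The law of $\Theta(Z)$ is within $\Lambda$ of a product normal density $q_u$, and $q_0$ is standard normal. Write
$$\log\frac{q_u(y)}{q_0(y)}=\sum_a\big(\alpha_ay_a+\tfrac12\delta_ay_a^2\big)-\Psi(\alpha,\delta),\qquad\Psi=\tfrac12\sum_a\Big[\frac{\alpha_a^2}{1-\delta_a}-\log(1-\delta_a)\Big],$$
where $\alpha$ and $\delta$ depend on $u$. The means of $q_u$ are $\alpha_a/(1-\delta_a)$. Since $\mathrm{TV}(q_u,q_0)\le\mathrm{TV}(p_u,p_0)+O(\Lambda)$ is bounded away from one, $(\alpha,\delta)$ lies in a fixed compact subset of $\{\max_a\delta_a<1\}$.

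*Step 1: likelihood ratios.* One-to-one Borel maps send Borel sets to Borel sets, so $A\mapsto\mathrm{Leb}(\Theta(A))$ is a $\sigma$-finite measure. Let $\jmath$ be the density of its absolutely continuous part, with $\jmath=0$ outside the domain of $\Theta$. Because $\Pr(Z\in A)=\Pr(\Theta(Z)\in\Theta(A))$ for every Borel set $A$,
$$\int\big|\jmath(z)\,q_u(\Theta(z))-p_u(z)\big|\,dz=O(\Lambda).$$
Fix $u$. By Markov's inequality, there is a subset $A$ of the unit ball, with at least half its volume, on which $\jmath\,q_v(\Theta)/p_v=1+O(\Lambda)$ for every $v\in\{0,e_1,\dots,e_d,u\}$. The factor $\jmath$ cancels in ratios. So the polynomials $L_v=\log(q_v/q_0)+\frac12v'\Omega^{-1}v$ satisfy
$$L_v(\Theta(z))=v'\Omega^{-1}z+O(\Lambda),\qquad z\in A.$$

It follows that $L_u-\sum_iu_iL_{e_i}$ is $O(\Lambda)$ on $\Theta(A)$. This set has standard normal measure at least $\int_Ap_0-O(\Lambda)$, which is bounded away from zero. A quadratic polynomial that is bounded by one on such a set has bounded coefficients. This follows by compactness, since a non-zero polynomial vanishes only on a null set. Hence the coefficients of $L_u-\sum_iu_iL_{e_i}$ are $O(\Lambda)$.

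We conclude that there are bounded matrices $E,F$ and a bounded vector $b$, not depending on $u$, such that $\alpha=Eu+O(\Lambda)$, $\delta=Fu+O(\Lambda)$, and
$$\Psi(Eu,Fu)=\tfrac12u'\Omega^{-1}u+b'u+O(\Lambda),\qquad|u|_\infty\le3.\tag{A.3}$$

*Step 2: the variances are nearly constant.* At any limit point of $(E,F,b,\Omega)$ as $T\to\infty$, (A.3) holds without error. The quartic Taylor term of the left side,
$$\textstyle\sum_a\big[\tfrac12(Eu)_a^2(Fu)_a^2+\tfrac18(Fu)_a^4\big],$$
must then vanish, which forces $F=0$. So $F=o(1)$, uniformly in $x$ and $\theta$. Next,
$$\textstyle\Psi(Eu,Fu)=\tfrac12\sum_a(Fu)_a+\tfrac12|Eu|^2+\tfrac12\sum_a(Eu)_a^2(Fu)_a+O(|F|^2).$$
Comparing coefficients with (A.3), both $E'E-\Omega^{-1}$ and the coefficients of the cubic term are $O(\Lambda+|F|^2)$. In particular, $E^{-1}=O(1)$. In the variable $v=Eu$, the cubic term is $\frac12\sum_{a,k}[FE^{-1}]_{ak}v_a^2v_k$, and these monomials are distinct. So $F=O(\Lambda+|F|^2)$, and hence $F=O(\Lambda)$.

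Therefore $E\Omega E'=I+O(\Lambda)$, and the mean of $q_u$ is $Eu+O(\Lambda)$. $\square$

**Proof of Theorem 1.** Let $\chi$ be the convolution of $\prod_a(1-|z_a|)_+$ with a smooth symmetric probability density on the unit ball. It is smooth and supported in $[-2,2]^d$, and $\sum_{k\in\mathbb Z^d}g(k)\chi(z-k)=g(z)$ for every affine $g$. Near $\mathcal B'$, define the smooth map
$$f(x)=\sum_{k\in\mathbb Z^d}m(\ell k)\,\chi(x/\ell-k).$$
For $x\in\mathcal B'$ and $|v|\le1$, Lemma A.4 gives
$$\ell\,\nabla f_a(x+\ell v)=\sigma_a(x)\,[E_a+O(\Lambda)],$$
where $E_a$ is row $a$ of the matrix $E$ at $x$. So on $\mathcal B'$ the gradients are non-zero, $e_f=O(\Lambda)$, and $\omega_f(\ell)=O(\Lambda)$.

Take $N=\lceil\Lambda^{-1/2}\rceil$. Then $N\ell\to0$, and (2) gives $\omega_f(N\ell)=O(\Lambda^{1/2})$. Theorem 2, applied on $\mathcal B'$ at the scale $N\ell$, yields
$$c_0\Lambda^{-1/2}T^{-1/2}\le K\Lambda,$$
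where $K$ depends only on $\mathcal B$. This says that $c^{3/2}\ge c_0/K$. For any smaller $c$, we must therefore have $\mathcal E_T(\mathcal B)\ge cT^{-1/3}$ for all large $T$. The claim for $\mathcal C_n$ follows from Proposition 1. $\square$

### The Construction: Theorem 3

In this part, $\mathcal G$ is any group of $d\times d$ signed permutation matrices, and $\Omega$ is any smooth positive definite matrix function on $\mathbb R^d$ with $\Omega(Px)=P\Omega(x)P'$ for $P\in\mathcal G$. Gradients are row vectors, measured by $\|v\|=(v\Omega(x)v')^{1/2}$ and its inner product. We write $h_a=\|\nabla f_a\|$ and
$$\mathrm{dist}(f,g)(x)=\max_a\|\nabla g_a-\nabla f_a\|/h_a.$$
The quantity $1+\mathrm{dist}$ is submultiplicative along a sequence of maps.

A map $f:\mathbb R^d\to\mathbb R^d$ is *admissible* if it is smooth, $f(Px)=Pf(x)$ for $P\in\mathcal G$, no gradient vanishes, and $e_f$ has compact support. A *modification of $f$ in $U$* is an admissible $g$ such that $g-f$ has compact support in $U$. Implied constants depend only on $d$. The next two lemmas assume the following, with $s$ below a constant that depends only on $d$.

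**(H)** $f$ is admissible, $U$ is open and $\mathcal G$-invariant, $e_f\le s$ everywhere, and $e_f<\varepsilon$ outside $U$, where $0<\varepsilon\le s$.

**Lemma A.5.** *Assume (H), and that no $P\neq I$ in $\mathcal G$ fixes a point of $U$. Then there are modifications $g$ of $f$ in $U$ with $e_g\le8\varepsilon$, $\mathrm{dist}(f,g)=O(\sqrt s)$, and $\sup|g-f|$ arbitrarily small.*

*Proof.* We show that if $e_f\le t$, with $8\varepsilon\le t\le s$, then we can achieve $e_g\le t/2$ and $\mathrm{dist}(f,g)=O(\sqrt t)$. The lemma follows by applying this for $t=s,s/2,\dots$ as long as $t\ge8\varepsilon$.

The set $\mathcal Z=\{e_f\ge t/8\}$ is compact, invariant, and contained in $U$. Take a smooth $\zeta$ with $\zeta(z)=0$ for $z\le t/8$, $\zeta(z)^2=z$ for $z\ge t/4$, and $\zeta(z)^2\le z$ in between. Let $M$ have zero diagonal and
$$M_{ab}=\zeta([R_f]_{ab})^2-\zeta(-[R_f]_{ab})^2,\qquad a\neq b.$$
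Then $|[R_f-M]_{ab}|\le t/4$ for $a\ne b$, $M=0$ outside $\mathcal Z$, and $M(Px)=PM(x)P'$.

From a fine cubic lattice, choose finitely many smooth $\chi_\nu$ with $\sum_\nu\chi_\nu^2=1/|\mathcal G|$ on $\mathcal Z$, such that each point is in at most $2^d$ supports. Take the mesh so small that each support lies in $U$ and is disjoint from its images under all $P\ne I$, and so that each $h_a$ varies on it by a factor of at most $1+t$.

We perform one step for each $\nu$, each pair $a<b$, and each sign $\sigma=\pm1$, in any order. Let $F$ be the current map, and let $\bar h_a,\bar h_b$ be the values of $h_a,h_b$ at a point in the support of $\chi_\nu$. Put
$$A=\chi_\nu\,\zeta(\sigma[R_f]_{ab}),\qquad\phi=\frac{F_a}{\bar h_a}+\sigma\frac{F_b}{\bar h_b},\qquad\alpha_a=\frac{\|\nabla F_a\|}{\bar h_a},\qquad\alpha_b=\frac{\|\nabla F_b\|}{\bar h_b}.$$
Let $w$ have the two non-zero elements
$$w_a=\frac{\|\nabla F_a\|}{N}\Big(\alpha_aA\sin N\phi+\tfrac12A^2\sin2N\phi\Big),\qquad w_b=-\sigma\frac{\|\nabla F_b\|}{N}\,\alpha_bA\sin N\phi,$$
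and replace $F$ by $F+\sum_{P\in\mathcal G}Pw(P^{-1}\cdot)$. The summands have disjoint supports.

Consider a point in the support of $w$ at which $\mathrm{dist}(f,F)=O(\sqrt t)$ and $e_F=O(t)$. There $\alpha_a$ and $\alpha_b$ are $1+O(\sqrt t)$. With the unit vectors $n_a=\nabla F_a/\|\nabla F_a\|$ and $n_b=\sigma\nabla F_b/\|\nabla F_b\|$, we have $\nabla\phi=\alpha_an_a+\alpha_bn_b$. The step replaces these vectors by $n_a+u\nabla\phi$ and $n_b+v\nabla\phi$, where
$$u=\alpha_aA\cos N\phi+A^2\cos2N\phi,\qquad v=-\alpha_bA\cos N\phi.$$
The remainders vanish uniformly as $N\to\infty$, and we take $N$ so large that they are below $t^{3/2}$. Up to $O(t^{3/2})$, the inner product of the two vectors changes by
$$u\alpha_b+v\alpha_a+2uv=A^2\cos2N\phi-2A^2\cos^2N\phi+O(t^{3/2})=-A^2+O(t^{3/2}).$$
Their lengths change by $O(\sqrt t)$, and their inner products with the other unit gradients change by $O(t^{3/2})$. So $[R_F]_{ab}$ changes by $-\sigma A^2+O(t^{3/2})$, and all other correlations change by $O(t^{3/2})$.

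The number of steps that affect a given point is bounded in terms of $d$. By induction on this number, the two pointwise assumptions hold throughout. By equivariance, the total change in the correlation matrix is
$$\textstyle-\sum_{\nu,P}\chi_\nu(P^{-1}x)^2M(x)+O(t^{3/2})=-M(x)+O(t^{3/2}).$$
Hence $e_g\le t/4+O(t^{3/2})\le t/2$. Large frequencies also make $\sup|g-f|$ as small as desired. $\square$

**Lemma A.6.** *Assume (H). There are modifications $g$ of $f$ in $U$ with $e_g=O(\varepsilon)$, $\mathrm{dist}(f,g)=O(s^\beta)$, and $\sup|g-f|$ arbitrarily small. Here $\beta>0$ depends only on $d$.*

*Proof.* The fixed subspaces of the subgroups of $\mathcal G$ form a finite family that contains $\mathbb R^d$ and is closed under intersections and under $\mathcal G$. Let $L$ be a member of least dimension that meets $U$. We construct a modification with $\mathrm{dist}(f,g)=O(\sqrt s)$ everywhere and $e_g=O(\varepsilon)$ on $L$. Then $g$ satisfies (H), with $U\setminus\mathcal GL$, $K\sqrt s$ and $K\varepsilon$ in place of $U$, $s$ and $\varepsilon$, for some $K=K(d)$. A number of repetitions that is bounded in terms of $d$ makes $U$ empty, which proves the lemma.

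Let $\mathcal H$ be the subgroup that fixes $L$ pointwise, and let $\mathcal H^*=\{P\in\mathcal G:PL=L\}$. For $x\in U\cap L$, the minimality of $L$ shows that
$$Px=x\ \Rightarrow\ P\in\mathcal H,\qquad Px\in L\ \Rightarrow\ P\in\mathcal H^*.\tag{A.4}$$
Each $\mathcal H$-orbit of coordinates supports at most one direction in $L$. So $L$ has an orthonormal basis, $V=(v_1,\dots,v_j)$, whose vectors are supported on distinct orbits, and $\mathcal H^*$ permutes these vectors up to sign. The projection $\Pi=VV'$ is the average of the elements of $\mathcal H$. At points of $L$, the matrices $\Omega$, $Df$, $R_f$ and $\Delta=\mathrm{diag}(h_1,\dots,h_d)$ commute with $\mathcal H$, and hence with $\Pi$.

*Step 1: correction along $L$.* Put $\bar f(z)=V'f(Vz)$ and $\bar\Omega(z)=V'\Omega(Vz)V$. Since $\Delta$ is constant on orbits, $\Delta V=V\bar\Delta$ for a diagonal $\bar\Delta$, and
$$\Sigma_{\bar f}=V'\Sigma_fV=\bar\Delta\,(V'R_fV)\,\bar\Delta.$$
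Thus $e_{\bar f}=O(e_f)$, and $\|\nabla\bar f_i\|=h_a(1+O(e_f))$ for $a$ in the support of $v_i$.

Choose an $\mathcal H^*$-invariant, relatively open set $U_1\subset L$ that contains $L\cap\{e_f\ge\varepsilon\}$ and has compact closure in $U$. By (A.4), Lemma A.5 applies to $\bar f$, the set $V'U_1$, and the group that $\mathcal H^*$ induces on $\mathbb R^j$. It gives a $\bar g$ with $e_{\bar g}=O(\varepsilon)$ and $\mathrm{dist}(\bar f,\bar g)=O(\sqrt s)$. If $j\le1$ we take $\bar g=\bar f$. For $x\in L$, let $w(x)=V(\bar g-\bar f)(V'x)$.

*Step 2: correction across $L$.* Obtain $\tilde\Delta$ from $\Delta$ by replacing $h_a$ with $\|\nabla\bar g_i\|$ whenever $a$ is in the support of $v_i$. Let $\chi:L\to[0,1]$ be smooth and $\mathcal H^*$-invariant, with compact support in $U_1$, and equal to one on the support of $w$ and on $L\cap\{e_f\ge\varepsilon\}$. On $L$, define
$$B=\chi\,(\tilde\Delta R_f^{-1/2}\Delta^{-1}-I)\,Df\,(I-\Pi).$$
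Since $\Delta^{-1}B=\chi(\Delta^{-1}\tilde\Delta R_f^{-1/2}-I)(I-\Pi)\Delta^{-1}Df$, row $a$ of $B$ has norm $O(\sqrt s\,h_a)$.

Fix a smooth cutoff $\psi$ that equals one near zero and vanishes on $[1,\infty)$. For $x\in L$ and $y\perp L$, add to $f(x+y)$ the term
$$\psi\big(|y|^2/\tau_1^2\big)\,w(x)+\psi\big(y'\Omega(x)^{-1}y/\tau_2^2\big)\,B(x)y.\tag{A.5}$$
The parameters are chosen in the following order.

First choose $\tau_1$ so small that the tube $\{x+y:x\in\overline{U_1},\,|y|\le\tau_1\}$ lies in $U$ and is disjoint from its images under $\mathcal G\setminus\mathcal H^*$. This is possible by (A.4). We also require that $\Omega$ and each $h_a$ change by at most a factor of two between $x$ and $x+y$ in the tube.

Next choose $\bar g$ so close to $\bar f$ that differentiating the first cutoff contributes at most $\sqrt s\,h_a$ to gradient $a$. Differentiating $w$ contributes $O(\sqrt s\,h_a)$, by Step 1.

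Finally choose $\tau_2$ small, so that the second term is also supported in the tube. On its support, $(By)_a=O(\sqrt s\,h_a\tau_2)$ by the Cauchy–Schwarz inequality, and the $y$-gradient of the cutoff has norm $O(1/\tau_2)$. The $x$-derivative of this term vanishes uniformly as $\tau_2\to0$. So this term also contributes $O(\sqrt s\,h_a)$.

The perturbation (A.5) is $\mathcal H^*$-equivariant, and we extend it equivariantly to the images of the tube. This defines a modification $g$ with $\mathrm{dist}(f,g)=O(\sqrt s)$ and $\sup|g-f|$ arbitrarily small.

*Step 3: the correlations on $L$.* At points of $L$ where $\chi=1$, we have
$$Dg=V\,D\bar g\,V'+\tilde\Delta R_f^{-1/2}\Delta^{-1}Df\,(I-\Pi).$$
The commutation relations give $\Sigma_g=\tilde\Delta\,[I+V(R_{\bar g}-I)V']\,\tilde\Delta$, so $e_g=O(\varepsilon)$. At points where $\chi<1$, we have $e_f<\varepsilon$ and $w$ vanishes nearby. There $\Delta^{-1}\tilde\Delta=I+O(\varepsilon)$, the rows of $\Delta^{-1}B$ have norm $O(\varepsilon)$, and again $e_g=O(\varepsilon)$. $\square$

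**Proof of Theorem 3.** The map $\gamma$ is a real analytic diffeomorphism from $\mathcal C_n$ onto $\mathbb R^d$ (Archakov and Hansen, 2021; 2026b, Theorem 1), and $\gamma(PCP')=\tilde P\gamma(C)$. Let $\mathcal G$ be the group of all $\tilde P$, and let $\Omega=\Sigma_\gamma\circ\gamma^{-1}$. We move from $I$ to $\Omega$ in small steps.

Let $\chi$ be smooth, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$, with $0\le\chi'\le2$. For a small constant $s$ that depends only on $d$, set
$$\tau(x)=\frac{s}{1+\mathrm{tr}[(\log\Omega(x))^2]},\qquad\Omega_k(x)=\Omega(x)^{\chi(k\tau(x)-|x|^2)}.$$
Each $\Omega_k$ is smooth and equivariant, and equals $I$ outside a compact set. Moreover, $\Omega_0=I$ and $e^{-s}\Omega_k\le\Omega_{k+1}\le e^s\Omega_k$. On the closed invariant set $\mathcal Z_k=\{x:k\tau(x)-|x|^2\ge1\}$ we have $\Omega_k=\Omega_{k+1}=\Omega$. Every compact set lies in $\mathcal Z_k$ for all large $k$.

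Let $\varepsilon_k=2^{-k}s$, and let $f_0$ be the identity. Suppose that $f_k$ is admissible, equals the identity outside a compact set, and has $e_{f_k}<\varepsilon_k$ with respect to $\Omega_k$. With respect to $\Omega_{k+1}$, we then have $e_{f_k}=O(s)$ everywhere and $e_{f_k}<\varepsilon_k$ on $\mathcal Z_k$. We apply Lemma A.6 twice for $\Omega_{k+1}$. With $U=\mathbb R^d\setminus\mathcal Z_k$, it reduces the correlations to $O(\varepsilon_k)$ everywhere and changes nothing near $\mathcal Z_k$. With $U=\mathbb R^d$, it then reduces them below $\varepsilon_{k+1}$. This gives an $f_{k+1}$ with
$$\sup|f_{k+1}-f_k|\le2^{-k-1}\eta,\qquad\mathrm{dist}(f_k,f_{k+1})=O(\varepsilon_k^\beta)\quad\text{on }\mathcal Z_k.$$

Since $\sum_k\varepsilon_k^\beta<\infty$, the gradients converge uniformly on compact sets, and their limits are non-zero. The limit $f$ is therefore $C^1$, equivariant, and within $\eta$ of the identity, and $Df\,\Omega\,Df'$ is diagonal and non-singular. So $f$ is a proper local diffeomorphism of $\mathbb R^d$, and hence a diffeomorphism by Hadamard's theorem. The map $\theta=f\circ\gamma$ has the stated properties. $\square$

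**Proof of Corollary 2.** For $n=2$, apply Lemma A.3 to the Fisher transformation. For $n\ge3$, part (i) follows by applying it to the map in Theorem 3.

For part (ii) with $n=3$, we have $d=3$. DeTurck and Yang (1984) show that every smooth three-dimensional metric has smooth orthogonal coordinates near each point. Use such coordinates on a small closed ball, and define $\theta$ on the rest of $\mathcal C_3$ as a translation large enough to make $\theta$ one-to-one. Lemma A.3 gives the claim on any smaller concentric ball. $\square$
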